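# Achieving the Optimal Approximation Factor in Misspecified Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression when the test covariates follow an unknown distribution whose density ratio to the training distribution is at most $B$, and the regression function is only within $\zeta$, in supremum norm, of a class of $M$ functions. Least squares can have test error of order $B\zeta^2$. Amortila, Cao and Krishnamurthy (2024) reduced this to $17\zeta^2$ at a fast statistical rate and to $10\zeta^2$ at a slower one. They asked for the optimal factor, and whether it trades off against the rate. We answer both questions. The optimal factor is an explicit function $c(B)$, equal to $4(1-1/B)^2$ for $B\ge 3.75$. With $n$ samples and at least polynomially many functions, the minimax risk is

$$c(B)\,\zeta^2+\Theta\Big(\zeta\sqrt{\frac{(1-1/B)\log M}{n}}+\frac{B\log M}{n}\Big).$$

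Thus the exact factor forces a slow term whenever $B>1$, while the factor $4$ is attainable at the fast rate. One estimator achieves these bounds without knowing $\zeta$ or $B$. For estimators that must return a member of the class, the optimal factor uniformly over $B$ is $9$, again at the fast rate.

## 1 Introduction

Regression models are often trained on one distribution of covariates and used on another. This is known as covariate shift (Shimodaira, 2000). It is built into offline reinforcement learning, where a value function fitted to logged data is evaluated along the trajectories of a new policy.

Suppose the density ratio is at most $B$. If the model class contains the regression function, the shift multiplies the statistical error by at most $B$, and more data repairs the damage. If the class is only accurate to within $\zeta$ in supremum norm, least squares can concentrate its error on the test region. Its test error can then be of order $B\zeta^2$ even with infinite data, although the class contains a function whose error is at most $\zeta^2$ under every test distribution.

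Amortila et al. (2024) exhibited this amplification and removed it with disagreement-based regression (DBR). For a class of $M$ functions, DBR has test error $17\zeta^2+O(B\log(M/\delta)/n)$ with probability $1-\delta$. They lowered the factor to $10$ at the cost of a slower rate and left the following question open (their Section 2.2.1):

> *What is the smallest possible factor in front of $\zeta^2$, and must one pay for it in the statistical rate?*

We resolve this question with matching upper and lower bounds. Our contributions are the following.

- **The exact factor.** For every $B\ge1$ we determine the optimal factor $c(B)$. It increases from $c(1)=1$ to the limit $4$. A single estimator, `Band-Agg`, attains it for all $B$ at once, without knowing $\zeta$ and without test data.
- **The trade-off.** For $B>1$ and $\eta\in(0,1]$, the factor $c(B)+(1-1/B)\eta$ is attainable with a statistical term of order $(B+1/\eta)\log(nM)/n$. The coefficient $B+1/\eta$ cannot be improved. In particular, the factor $4$ comes with the fast rate and the factor $c(B)$ cannot.
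- **Proper estimators.** If the output must lie in the class, the best factor valid for all $B$ is $9$. A second estimator, `Soft-Elim`, attains it at the fast rate.

**Notation.** We write $z_+=\max\{z,0\}$ and use natural logarithms. The letter $C$ denotes a universal constant that may change between occurrences. The symbol $\mathbb E_P$ integrates over a fresh covariate drawn from $P$, with the sample held fixed. Throughout, $\nu=1-1/B$.

## 2 Related Work

| Estimator | Output in the class? | Factor of $\zeta^2$ | Statistical term |
|---|---|---|---|
| Least squares (Amortila et al., 2024) | yes | $\Theta(B)$ | $BL/n$ |
| DBR (Amortila et al., 2024) | yes | $17$ | $BL/n$ |
| Refined bound (Amortila et al., 2024) | yes | $10$ | slower rate |
| `Soft-Elim` (Theorem 5.5) | yes | $9$ | $BL/n$ |
| `Band-Agg` (Corollary 5.2) | no | $4$ | $BL/n$ |
| `Band-Agg` (Corollary 5.2) | no | $c(B)$ | $\zeta\sqrt{\nu L/n}+BL/n$ |

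*Table 1: High-probability bounds on the test error. Here $L=\log(M/\delta)$ in the first two rows. In the last three rows $L=\log(2nM/\delta)$, and the extra $\log n$ comes only from adapting to unknown parameters.*

**Regression under covariate shift.** Importance weighting requires information about the test distribution (Shimodaira, 2000; Cortes et al., 2010). Optimal rates without it are known in several well-specified models. Ge et al. (2024) treat parametric models. Ma et al. (2023) show that kernel ridge regression tuned with $B$ is near-optimal, while constrained least squares is not. Zamolodtchikov (2026) develops a minimax theory for smoothness classes. These works do not determine the approximation factor for an arbitrary misspecified class. The closest work is that of Amortila et al. (2024), whose setting we adopt.

**Sharp approximation factors.** Without shift, aggregation attains the factor $1$ with remainder $\log M/n$ (Tsybakov, 2003; Audibert, 2007; Lecué and Rigollet, 2014). For density estimation in total variation, the optimal factor is $3$ for proper estimators and $2$ for improper ones (Yatracos, 1985; Bousquet et al., 2019). Our limits $9$ and $4$ are the squares of these numbers. The idea of staying close to all plausible candidates at once also appears in Bousquet et al. (2019).

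**Forecasting against tests, and unknown misspecification.** `Band-Agg` uses defensive forecasting (Vovk et al., 2005), and its guarantee is a form of multicalibration (Hébert-Johnson et al., 2018). Our contribution there is the family of tests and the inequality that makes them sharp. `Soft-Elim` replaces the hard disagreement filter of DBR by a soft one. It then intersects confidence sets from coarse to fine and stops before they become inconsistent. This rule goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). Zhang et al. (2024) use it in their certified estimator for linear MDPs with unknown misspecification. Amortila et al. (2024) also give a version of DBR that adapts to $\zeta$.

## 3 Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times[0,1]$ for $i=1,\dots,n$, where $X_i\sim P$ and $f^*(x)=\mathbb E[Y\mid X=x]$. We are given a class $\mathcal F$ of measurable functions from $\mathcal X$ to $[0,1]$. Any other bounded range reduces to this one by rescaling, which preserves approximation factors.

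**Assumption 3.1 (Bounded shift).** The test covariates follow an unknown distribution $Q$ with $dQ/dP\le B$. The regression function remains $f^*$.

**Assumption 3.2 (Misspecification).** Some $\bar g\in\mathcal F$ satisfies $\|\bar g-f^*\|_\infty\le\zeta$, where $\zeta\in[0,1]$.

Our upper bounds control the worst test error

$$R_B(f)=\sup_{Q:\ dQ/dP\le B}\mathbb E_Q(f-f^*)^2,$$

so $Q$ may be chosen after seeing the estimate. Our lower bounds hold even when $Q$ is fixed in advance.

**Definition 3.3 (Minimax risk).** Let

$$R^*(n,M,B,\zeta)=\sup_{\mathcal X,\ |\mathcal F|\le M}\ \inf_{\hat f}\ \sup\ \mathbb E\big[\mathbb E_Q(\hat f-f^*)^2\big].$$

The last supremum is over training laws and test distributions satisfying Assumptions 3.1 and 3.2. The estimator may be randomized and may depend on $\mathcal F$, $B$ and $\zeta$. It is *proper* if it always lies in $\mathcal F$.

**Definition 3.4 (The factor).** The function $4(1-\beta)^2(1-2\beta)$ decreases on $[0,1/2]$ and equals $1$ at a unique point $\beta_0\in(0.25,0.27)$. Let $B_0=1/\beta_0\approx3.742$. Define

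$$c(B)=4(1-1/B)^2\qquad\text{for }B\ge B_0.$$

On $[1,B_0]$, let $c$ be the affine function joining $c(1)=1$ to $c(B_0)\approx2.148$.

The function $c$ is increasing and $1$-Lipschitz, and it tends to $4$.

## 4 Proposed Algorithms

### 4.1 Main algorithm: `Band-Agg`

The algorithm maintains a pool of tests. Each test holds a function $g\in\mathcal F$ and bets that the label lies on the same side of the current prediction $y$ as $g(x)$. Its stake depends on the offset $t=g(x)-y$ through a parameter $\gamma=(B,r,\eta)$. Here $B$ is a candidate density ratio, $r$ is a candidate misspecification level, and $\eta\in(0,1]$ controls the trade-off.

For $B\ge B_0$ and $t\ge0$, define

$$\varphi(t)=\min\Big\{2Bt,\ 2(B-1)\big(t-(1-4/B)r\big)_+\Big\},\qquad \tau=4\nu(1-3/B)r^2. \tag{4.1}$$

For $B<B_0$, let $\varphi_0$ and $\tau_0$ be given by (4.1) at $(B_0,r)$. Put $q=\eta/B$ and define

$$\varphi(t)=(1-q)\frac{B}{B_0}\varphi_0(t)+2qBt,\qquad \tau=(1-q)\tau_0. \tag{4.2}$$

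In both cases, extend $\varphi$ as an odd function and set $K=12B+64/\eta$. Then $\varphi$ is continuous and nondecreasing, and $|\varphi(t)|\le2B|t|$. The threshold $\tau$ is used only in the analysis. We add the subscript $\gamma$ when needed.

The algorithm uses the grid

$$\Gamma=\{1,1+\tfrac1n,\dots,n\}\times\{0,\tfrac1n,\dots,1\}\times\{1,\tfrac12,\dots,\tfrac1n\},\qquad|\Gamma|\le2n^4.$$

**Algorithm 1: `Band-Agg`**

1. **Input:** a finite or countable class $\mathcal F$, with positive weights satisfying $\sum_g\pi(g)\le1$.
2. For each $j=(g,\gamma)\in\mathcal F\times\Gamma$, set $w_{1,j}=\pi(g)/|\Gamma|$ and $\lambda_j(x,y)=\varphi_\gamma(g(x)-y)/(2K_\gamma)$.
3. For $i=1,\dots,n$:
   - Let $f_i(x)$ be the smallest $y\in[0,1]$ with $\sum_jw_{i,j}\lambda_j(x,y)=0$.
   - Update $w_{i+1,j}=w_{i,j}\big[1+\lambda_j(X_i,f_i(X_i))\,(Y_i-f_i(X_i))\big]$.
4. **Return** $\hat f=\frac1n\sum_{i=1}^nf_i$.

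Since $|\lambda_j|\le1/12$, the weights stay positive. The choice of $f_i$ keeps their total constant. The sum in step 3 is therefore continuous and nonincreasing in $y$. It is nonnegative at $y=0$ and nonpositive at $y=1$, so the smallest root exists. The root is measurable, because $f_i(x)\le y$ exactly when the sum at $(x,y)$ is nonpositive.

For a finite class the sum is piecewise linear in $y$. Training and prediction then take a number of arithmetic operations that is nearly linear in $M$ and polynomial in $n$.

### 4.2 Proper algorithm: `Soft-Elim`

For $g,h\in\mathcal F$ and a radius $r$, measure the evidence for $h$ against $g$ by

$$T_r(g,h)=\frac1n\sum_{i=1}^nu(X_i)\Big(Y_i-\frac{g(X_i)+h(X_i)}2\Big),\qquad u=\operatorname{sign}(h-g)\,(|h-g|-2r)_+.$$

**Algorithm 2: `Soft-Elim`**

1. **Input:** a class $\mathcal F$ of size $M$ and $\delta\in(0,1)$. Set $\rho=4\log(M(n+1)/\delta)/n$ and $\mathcal G=\mathcal F$.
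2. For $r=1,1-\frac1n,\dots,0$:
   - Let $\mathcal A_r=\{g\in\mathcal F:T_r(g,h)\le\rho\text{ for all }h\in\mathcal F\}$.
   - If $\mathcal G\cap\mathcal A_r=\emptyset$, leave the loop. Otherwise replace $\mathcal G$ by $\mathcal G\cap\mathcal A_r$.
3. **Return** any $\hat g\in\mathcal G$.

Comparisons at radii below $\zeta$ may be invalid. The stopping rule ensures that they cannot undo what the valid radii have established.

## 5 Optimal Approximation Guarantees

**Theorem 5.1.** For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$R_B(\hat f)\le\big(c(B)+\nu\eta\big)\|g-f^*\|_\infty^2+C\Big(B+\frac1\eta\Big)\frac{\log\big(2n/(\pi(g)\delta)\big)}n$$

simultaneously for all $g\in\mathcal F$, $B\ge1$ and $\eta\in(0,1]$.

**Corollary 5.2.** Let $|\mathcal F|=M$, let $\pi$ be uniform, and put $L=\log(2nM/\delta)$. Under Assumption 3.2, with probability at least $1-\delta$, both of the following hold for all $B\ge1$:

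$$R_B(\hat f)\le c(B)\zeta^2+C\Big(\zeta\sqrt{\frac{\nu L}n}+\frac{BL}n\Big),\qquad R_B(\hat f)\le4\zeta^2+C\frac{BL}n.$$

The next theorem shows that each term in the first bound is necessary.

**Theorem 5.3.** Let $B\ge1$ and $\zeta\le1/8$.

(a) For all $n\ge1$ and $M\ge2$, we have $R^*(n,M,B,\zeta)\ge c(B)\zeta^2$.

(b) If $M\ge(32n)^4$ and $B\log M\le n/2$, then

$$R^*(n,M,B,\zeta)\ge c(B)\zeta^2+\frac\zeta8\sqrt{\frac{\nu\log M}n}+\frac{B\log M}{128\,n}.$$

Taking $\delta=1/(2n)$ in Corollary 5.2 gives a bound in expectation. Consequently, $R^*(n,M,B,\zeta)\to c(B)\zeta^2$ as $n\to\infty$ for every fixed $M\ge2$. In the range of part (b),

$$R^*(n,M,B,\zeta)-c(B)\zeta^2=\Theta\Big(\zeta\sqrt{\frac{\nu\log M}n}+\frac{B\log M}n\Big)$$

with universal constants. At $B=1$ this is the classical aggregation rate.

**Remark 5.4 (The trade-off is inherent).** Fix $B>1$ and $\eta\in(0,1]$. Suppose an estimator has expected test error at most $(c(B)+\nu\eta)\zeta^2+A\log M/n$ for all $n$, $M\ge2$ and $\zeta$. Apply Theorem 5.3(b) with $n$ large, $M=(32n)^4$ and $\zeta=\sqrt{\log M/(n\nu)}/(16\eta)$. This gives

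$$A\ge\frac B{128}+\frac1{256\,\eta}.$$

So the coefficient in Theorem 5.1 has the right order, and no finite $A$ works with the factor $c(B)$ itself.

**Theorem 5.5 (Proper estimators).**

(a) Under Assumption 3.2, with probability at least $1-\delta$, the output of Algorithm 2 satisfies, for all $B\ge1$,

$$R_B(\hat g)\le9\zeta^2+\frac{18+96B\log(M(n+1)/\delta)}n.$$

(b) Let $B\ge4$ and $0<\zeta\le1/8$. There is a class of two functions such that, for every $n$ and every proper estimator, some instance satisfying Assumptions 3.1 and 3.2 gives test error $(3-4/B)^2\zeta^2$ with probability at least $1/3$.

Hence $9$ is the smallest factor that a proper estimator can guarantee with high probability for all $B$.

**Remark 5.6 (Infinite classes).** Let $f^*$ be within $\zeta$ of a class with supremum-norm covering numbers $N(\varepsilon)$. Run Algorithm 1 on the covers of radii $k/n$ for $k=1,\dots,n$, giving each element of the $k$-th cover weight $1/(nN(k/n))$. Theorem 5.1 with $\eta=1/B$ gives, for all $B$,

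$$R_B(\hat f)\le\min_{k}\Big\{4(\zeta+k/n)^2+C\frac{B\log(2nN(k/n)/\delta)}n\Big\}.$$

If $\log N(\varepsilon)\le\varepsilon^{-\alpha}$, it follows that

$$\sqrt{R_B(\hat f)}\le2\zeta+C(B/n)^{1/(2+\alpha)}+C\sqrt{B\log(2n/\delta)/n}.$$

This has the form of the rate that Ma et al. (2023) obtain for well-specified kernel classes under eigenvalue assumptions. Here no Hilbert structure or tuning with $B$ is needed.

## 6 Technical Challenges and Overview of Proof Techniques

This section gives the intuition. Complete proofs are in the appendices.

### 6.1 Challenge 1. Controlling the error on an unknown set

Consider a region on which every function in $\mathcal F$ is constant. Let $f^*$ take two values $2\zeta$ apart there, with the upper value on a finely scattered fraction $1/B$ of the region. The sample reveals only the average of $f^*$, which lies $2\zeta(1-1/B)$ below the upper value. A mirror-image instance produces the same data. If $Q$ sits on the scattered set, the squared error is at least $4(1-1/B)^2\zeta^2$.

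To match this bound, one would like to predict the conditional mean of $Y$ given all $M$ values $g(X)$. Learning that function could take exponentially many samples in $M$.

**Our approach: a pointwise certificate.** A single moment condition turns out to suffice. We use the variational bound of Rockafellar and Uryasev (2000),

$$R_B(f)\le\tau+B\,\mathbb E_P\big((f-f^*)^2-\tau\big)_+. \tag{6.1}$$

It follows from $z\le\tau+(z-\tau)_+$ and $dQ/dP\le B$. Lemma A.1 bounds the right-hand side, point by point, by $(c(B)+\nu\eta)\zeta^2$ plus the expected gain of one test, minus a multiple of its squared stake. Since the total weight never grows, no test can gain much.

### 6.2 Challenge 2. Obtaining the second-order term

For $B>1$, the certificate is tight at a point where the stake is nonzero. The noise in that bet is what produces the term of order $n^{-1/2}$. A lower bound must recover this term while keeping the leading constant intact. The usual hypercube argument loses a constant factor in front of $\zeta^2$, which is too much.

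**Our approach: orthogonal sign patterns.** We hide one of $M$ orthogonal sign patterns at a signal strength below the detection threshold. A standard second-moment argument shows that its posterior mean has expected squared norm at most $M^{-1/4}$. The lower bound therefore loses only a factor $1-M^{-1/4}$.

## 7 Conclusions and Limitations

We determined the optimal approximation factor for misspecified regression under an unknown bounded covariate shift, and its trade-off with the statistical rate. Uniformly over the size of the shift, the factor is $4$ in general and $9$ for proper estimators.

**Limitations.** The leading constant is sharp for every $M\ge2$, but we prove that the remainder is sharp only for $M\ge(32n)^4$. For proper estimators and a fixed $B\ge4$, we locate the high-probability factor only between $(3-4/B)^2$ and $9$. Both algorithms enumerate the class, so we do not address the separate question of Amortila et al. (2024) about efficient computation for large classes.

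## Appendix A. Proofs of the Main Results

The lemmas stated here are proved in Appendix B.

### A.1 Upper bound for `Band-Agg`

The first lemma is the pointwise certificate.

**Lemma A.1.** Let $B\ge1$, $r\in[0,1]$ and $\eta\in(0,1]$, and let $\varphi,\tau,K$ be as in Section 4.1. For all real $t,\Delta$ with $|\Delta-t|\le r$,

$$\tau+B(\Delta^2-\tau)_+\le\big(c(B)+\nu\eta\big)r^2+\Delta\,\varphi(t)-\frac{\varphi(t)^2}K.$$

The second bounds the gain of every test.

**Lemma A.2.** With probability at least $1-\delta$, every $j=(g,\gamma)$ satisfies

$$\frac1n\sum_{i=1}^n\mathbb E_P\Big[(f^*-f_i)\,\varphi_\gamma(g-f_i)-\frac{\varphi_\gamma(g-f_i)^2}{K_\gamma}\Big]\le\frac{2K_\gamma}n\log\frac1{w_{1,j}^2\delta}.$$

**Proof of Theorem 5.1.** Work on the event of Lemma A.2, and fix $g$, $B$ and $\eta$. If $B>n$ or $\eta<1/n$, the claim follows from $R_B\le1$.

Otherwise, round $B$ and $\|g-f^*\|_\infty$ up to the nearest grid values $B'$ and $r$. Put $\eta'=1/\lceil1/\eta\rceil$, $\nu'=1-1/B'$ and $\gamma=(B',r,\eta')\in\Gamma$. The map $z\mapsto(z^2-\tau_\gamma)_+$ is convex, so (6.1) and Jensen's inequality give

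$$R_B(\hat f)\le R_{B'}(\hat f)\le\frac1n\sum_{i=1}^n\mathbb E_P\Big[\tau_\gamma+B'\big((f^*-f_i)^2-\tau_\gamma\big)_+\Big].$$

Apply Lemma A.1 with $t=g(x)-f_i(x)$ and $\Delta=f^*(x)-f_i(x)$, and then Lemma A.2. This yields

$$R_B(\hat f)\le\big(c(B')+\nu'\eta'\big)r^2+\frac{2K_\gamma}n\log\frac{|\Gamma|^2}{\pi(g)^2\delta}.$$

Both $c$ and $B\mapsto1-1/B$ are $1$-Lipschitz. Also $\eta'\le\eta$, $r^2\le\|g-f^*\|_\infty^2+2/n$ and $c(B)+\nu\eta\le5$. So the first term is at most $(c(B)+\nu\eta)\|g-f^*\|_\infty^2+12/n$. The bounds $K_\gamma\le24B+128/\eta$ and $|\Gamma|\le2n^4$ finish the proof. ∎

**Proof of Corollary 5.2.** Take $g=\bar g$. For the first bound, choose $\eta=\min\{1,\sqrt{L/(n\nu\zeta^2)}\}$, with $\eta=1$ if $\nu\zeta=0$. For the second, choose $\eta=1/B$. If $B\ge B_0$, then $c(B)+\nu/B\le4\nu(\nu+1/B)\le4$. If $B<B_0$, then $c(B)+\nu/B\le9/4+1<4$. ∎

### A.2 Lower bound

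Let $\mathcal X=[0,1)$, let $P$ be uniform, and let $\zeta\le1/8$.

**Definition A.3.** A *profile* consists of two regions $I_1=[0,\theta)$ and $I_2=[\theta,1)$, one of which may be empty, and three functions

$$m(x)\in[0,1],\qquad\mu(x)\in[0,1/4],\qquad\omega(x,s)\in[0,B]\quad(s\in\{0,1\}),$$

each constant in $x$ on each region. Let $X\sim P$ and $S\mid X\sim\mathrm{Bernoulli}(m(X))$. We require $\mathbb E\,\omega(X,S)=1$. The *value* of the profile is

$$V=\mathbb E\big[\omega(X,S)W^2\big],\qquad W=\mu(X)+2\zeta\big(S-m(X)\big).$$

Since $|W|\le1/2$, every profile has $V\le1/4$.

**Lemma A.4.** Consider a profile with value $V$, and let $M\ge2$.

(a) If $\mu\equiv0$, then $R^*(n,M,B,\zeta)\ge V$.

(b) If $8n\,\mathbb E_P\mu^2\le\log M$, then $R^*(n,M,B,\zeta)\ge(1-M^{-1/4})V$.

**Proof of Theorem 5.3.** Write $L=\log M$. We exhibit a profile with $\mu\equiv0$ and $V=c(B)\zeta^2$, which proves (a). Under the hypotheses of (b), we also show that each of

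$$V\ge c(B)\zeta^2+\frac\zeta4\sqrt{\frac{\nu L}n},\qquad V\ge c(B)\zeta^2+\frac{BL}{32n} \tag{A.1}$$

holds for some profile with $8n\,\mathbb E_P\mu^2\le L$.

*Case 1: $B\ge B_0$.* Choose $m\in[1/B,1]$ and $\theta=1/(Bm)$. On $I_1$ use this $m$, with $\omega(x,s)=Bs$ and $\mu=\varepsilon\sqrt m$. On $I_2$ set $m=\mu=\omega=0$. Then

$$\mathbb E\,\omega=1,\qquad\mathbb E_P\mu^2=\varepsilon^2/B,\qquad V=\big(2\zeta(1-m)+\varepsilon\sqrt m\big)^2.$$

The choice $\varepsilon=0$, $m=1/B$ gives $V=c(B)\zeta^2$.

For (b), take $\varepsilon^2=BL/(8n)$, so that $\varepsilon\le1/4$. The choice $m=1/B$ gives

$$V\ge c(B)\zeta^2+4\nu\zeta\varepsilon/\sqrt B. \tag{A.2}$$

Since $\nu\ge1/2$, this implies the first inequality in (A.1). For the second, it suffices to obtain $V\ge c(B)\zeta^2+\varepsilon^2/2$. There are three ranges.

- If $\varepsilon<4\zeta/\sqrt B$, this follows from (A.2).
- If $4\zeta/\sqrt B\le\varepsilon<4\zeta$, take $m=\varepsilon^2/(16\zeta^2)$. Then $V=(2\zeta+\varepsilon^2/(8\zeta))^2\ge4\zeta^2+\varepsilon^2/2$.
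- If $\varepsilon\ge4\zeta$, take $m=1$. Then $V=\varepsilon^2\ge4\zeta^2+\varepsilon^2/2$.

*Case 2: $B<B_0$.* Let $\theta=\nu/(1-\beta_0)$, so that $\nu\le\theta\le\min\{1,2\nu\}$. On $I_1$ set $m=\beta_0$ and $\omega(x,s)=Bs$. On $I_2$ set $m=1/2$ and $\omega\equiv B$. Then $\mathbb E\,\omega=B(\theta\beta_0+1-\theta)=1$. With $\mu\equiv0$,

$$V=4B\theta\beta_0(1-\beta_0)^2\zeta^2+B(1-\theta)\zeta^2.$$

This is affine in $B$, because $B\theta=(B-1)/(1-\beta_0)$. It equals $\zeta^2$ at $B=1$ and $c(B_0)\zeta^2$ at $B=B_0$, so it equals $c(B)\zeta^2$.

For a general $\mu$ taking the value $\mu_1$ on $I_1$, expanding the square gives

$$V=c(B)\zeta^2+\mathbb E[\omega\mu^2]+4\beta_0(B-1)\zeta\mu_1\ge c(B)\zeta^2+\mathbb E[\omega\mu^2]+\nu\zeta\mu_1.$$

The constant choice $\mu\equiv\sqrt{L/(8n)}\le1/4$ gives $V\ge c(B)\zeta^2+L/(8n)$. This implies the second inequality in (A.1). If $\theta<2L/n$, it also implies the first, because then $\nu<2L/n$ and $\zeta\le1/8$.

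If $\theta\ge2L/n$, take $\mu_1=\sqrt{L/(8n\theta)}\le1/4$ and $\mu=0$ on $I_2$. The first inequality follows from $\theta\le2\nu$.

*Conclusion.* By Lemma A.4(b), each of these profiles gives

$$R^*\ge V-M^{-1/4}/4\ge V-\frac1{128n}.$$

Averaging the two bounds in (A.1) and using $BL\ge1$ proves (b). ∎

### A.3 Proper estimators

**Lemma A.5.** Let $r\ge\zeta$ and $g\in\mathcal F$, and put $\kappa=\mathbb E\,T_r(g,\bar g)$. Then $\kappa\ge0$ and

$$\mathbb E_P\big((g-f^*)^2-9r^2\big)_+\le6\kappa.$$

Moreover, $T_r(g,\bar g)\ge\kappa/2-\rho$ with probability at least $1-\delta/(M(n+1))$.

**Proof of Theorem 5.5.** (a) By a union bound, with probability at least $1-\delta$, the last inequality of Lemma A.5 holds for all $g$ and all grid radii $r\ge\zeta$. For each such radius, $T_r(\bar g,g)=-T_r(g,\bar g)\le\rho$ for all $g$, so $\bar g\in\mathcal A_r$.

The loop therefore completes the step at the smallest grid radius $r\ge\zeta$, and $\hat g\in\mathcal A_r$. Hence $T_r(\hat g,\bar g)\le\rho$, and the corresponding $\kappa$ is at most $4\rho$. By (6.1) with $\tau=9r^2$,

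$$R_B(\hat g)\le9r^2+24B\rho\le9\zeta^2+18/n+24B\rho.$$

(b) Use the random instance of Appendix B.3 with the two constant signs and the profile $\theta=1$, $m=1/B$, $\mu=0$, $\omega(x,s)=Bs$. The class consists of the constants $\frac12\pm\zeta(1-2/B)$. On the support of $Q$, we have $f^*=\frac12+2v_J\zeta(1-1/B)$. The function with the wrong sign thus has test error $(3-4/B)^2\zeta^2$.

When the sample points lie in distinct blocks, the data are independent of $J$. So any proper estimator picks the wrong sign with probability at least $1/2-n^2/N$, which exceeds $1/3$ for large $N$. Some realization of the instance has at least this failure probability. ∎

## Appendix B. Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

The claim is invariant under $(t,\Delta)\mapsto(-t,-\Delta)$, so assume $t\ge0$. Write $\varphi=\varphi(t)\ge0$.

*Case 1: $B\ge B_0$.* Put

$$\beta=1/B,\qquad s=t-(1-2\beta)r,\qquad\ell=2(B-1)(s+2\beta r)=2B\nu s+4\nu r.$$

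Then $\varphi=\min\{2Bt,\ell_+\}$. We have $2Bt-\ell=2s+2(B-4+2/B)r$, and $B-4+2/B\ge0$ because $B>2+\sqrt2$. Hence $\varphi=\ell$ whenever $s\ge0$.

Direct substitution gives

$$c(B)r^2-\tau=8\beta\nu r^2,\qquad c(B)r^2+(B-1)\tau=4B\nu^2(1-2\beta)r^2\ge Br^2. \tag{B.1}$$

The inequality uses $\beta\le\beta_0$, and it is an equality at $B=B_0$. Define

$$D_0(\Delta)=8\beta\nu r^2+\varphi\Delta,\qquad D_1(\Delta)=D_0(\Delta)-B(\Delta^2-\tau).$$

We show that both are at least $(B/3)(s_+)^2$ on $[t-r,t+r]$.

The function $D_0$ is smallest at $\Delta=t-r=s-2\beta r$, and

$$8\beta\nu r^2+\ell\cdot(s-2\beta r)=2(B-1)s^2.$$

If $s\ge0$, this is $D_0(t-r)$, as required. If $s<0$, then $t-r<0$ and $\varphi\le\ell_+$. In that case $D_0(t-r)\ge\min\{8\beta\nu r^2,\,2(B-1)s^2\}\ge0$.

The function $D_1$ is concave, and $D_1(t-r)-D_1(t+r)=2r(2Bt-\varphi)\ge0$. So it is smallest at $\Delta=t+r=s+2\nu r\ge0$. At this point, replacing $\varphi$ by $\ell$ gives

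$$8\beta\nu r^2+(2B\nu s+4\nu r)(s+2\nu r)-B(s+2\nu r)^2+B\tau=(B-2)s^2.$$

Replacing $\varphi$ by $2Bt$ gives

$$c(B)r^2+(B-1)\tau+B(t^2-r^2),$$

which is nonnegative by (B.1). Since $\varphi\ge\min\{2Bt,\ell\}$, we get $D_1(t+r)\ge0$. When $s\ge0$, we get $D_1(t+r)=(B-2)s^2\ge(B/3)s^2$.

Together, the bounds on $D_0$ and $D_1$ say that

$$\tau+B(\Delta^2-\tau)_+\le c(B)r^2+\varphi\Delta-\frac B3(s_+)^2. \tag{B.2}$$

Finally, $\varphi\le2Bs_++4\nu r$, so the Cauchy–Schwarz inequality gives

$$\varphi^2\le\Big(12B+\frac{16\nu}\eta\Big)\Big(\frac B3(s_+)^2+\nu\eta r^2\Big)\le K\Big(\frac B3(s_+)^2+\nu\eta r^2\Big).$$

Combining this with (B.2) proves the claim.

*Case 2: $B<B_0$.* Inequality (B.2) at $B_0$, together with equality in (B.1), gives

$$\max\{\Delta^2,\tau_0\}\le r^2+\Delta\,\varphi_0(t)/B_0.$$

The hypothesis $|\Delta-t|\le r$ gives $\Delta^2\le r^2+2t\Delta-t^2$. Combine these with weights $1-q$ and $q$. By (4.2),

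$$\max\{\Delta^2,\tau\}\le(1-q)\max\{\Delta^2,\tau_0\}+q\Delta^2\le r^2+\varphi\Delta/B-qt^2.$$

We also have $c(B)r^2=Br^2-(B-1)\tau_0$, since both sides are affine in $B$ and agree at $1$ and $B_0$. Therefore

$$\begin{aligned}\tau+B(\Delta^2-\tau)_+&=B\max\{\Delta^2,\tau\}-(B-1)\tau\\&\le c(B)r^2+\nu\eta\tau_0+\varphi\Delta-\eta t^2.\end{aligned}$$

Here $\tau_0\le r^2$ because $\beta_0>1/4$. Also $\varphi^2\le4B^2t^2\le64t^2\le K\eta t^2$. The claim follows. ∎

### B.2 Proof of Lemma A.2

Fix $j$ and let $Z_i=\lambda_j(X_i,f_i(X_i))(Y_i-f_i(X_i))$, so that $|Z_i|\le1/12$. The weights are positive and their total never exceeds $1$. Hence

$$\prod_{i=1}^n(1+Z_i)=\frac{w_{n+1,j}}{w_{1,j}}\le\frac1{w_{1,j}}.$$

Let $\mathbb E_i$ denote expectation given the first $i-1$ observations, and put $a_i=\mathbb E_i[(1+Z_i)^{-1}]$. The product $\prod_i[(1+Z_i)a_i]^{-1}$ has mean $1$. By Markov's inequality, with probability at least $1-\delta w_{1,j}$,

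$$-\sum_{i=1}^n\log a_i\le\sum_{i=1}^n\log(1+Z_i)+\log\frac1{\delta w_{1,j}}\le\log\frac1{\delta w_{1,j}^2}.$$

For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. The function $f_i$ depends only on the first $i-1$ observations, and $|Y_i-f_i(X_i)|\le1$. Thus

$$-\log a_i\ge1-a_i\ge\mathbb E_i[Z_i-2Z_i^2]\ge\frac1{2K_\gamma}\mathbb E_P\Big[(f^*-f_i)\,\varphi_\gamma(g-f_i)-\frac{\varphi_\gamma(g-f_i)^2}{K_\gamma}\Big].$$

Sum over $i$ and take a union bound over $j$, using $\sum_jw_{1,j}\le1$. ∎

### B.3 Proof of Lemma A.4

*The random instance.* For (a), let $v_1\equiv1$ and $v_2\equiv-1$. For (b), let $v_1,\dots,v_M:\mathcal X\to\{-1,1\}$ be orthonormal under the uniform distribution on each nonempty region. Rescaled Rademacher functions have this property. The class consists of the functions

$$g_j=\tfrac12+v_j\cdot\big(\mu+\zeta(1-2m)\big).$$

Draw the index $J$ uniformly. Cut each region into $N$ equal blocks. View each block as a circle, and independently mark a uniformly rotated arc occupying a fraction $m$ of it. Let $S(x)$ indicate whether $x$ is marked, and set

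$$f^*(x)=\tfrac12+v_J(x)\big(\mu(x)+2\zeta(S(x)-m(x))\big),\qquad\frac{dQ}{dP}(x)=\omega(x,S(x)).$$

The labels are Bernoulli with mean $f^*$. The functions $g_j$ and $f^*$ take values in $[0,1]$, and $|f^*-g_J|=\zeta$ everywhere. The density ratio is at most $B$, and it integrates to exactly $1$ for every choice of arcs. So every realization satisfies Assumptions 3.1 and 3.2.

*Reduction to independent marks.* Let $X_0\sim P$ be independent of everything else. The risk averaged over the random instance equals

$$\mathbb E\big[\omega(X_0,S(X_0))\,(\hat f(X_0)-f^*(X_0))^2\big].$$

With probability at least $1-(n+1)^2/N$, the points $X_0,\dots,X_n$ lie in distinct blocks. Given such points, their marks are independent Bernoulli variables with means $m(X_i)$. Replacing all marks by conditionally independent ones therefore changes the risk by at most $B(n+1)^2/N$, uniformly over estimators. Letting $N\to\infty$, it suffices to treat independent marks.

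In that model, given $J$, the sample is i.i.d. with

$$Y_i\mid X_i\sim\mathrm{Bernoulli}\big(\tfrac12+v_J(X_i)\mu(X_i)\big).$$

The test point $X_0$ and its mark $S_0$ are independent of $J$ and of the sample. Let $W_0$ be the corresponding value of $W$. Let $p_j$ be the posterior probability of $J=j$, and put $\bar v=\sum_jp_jv_j$.

Given the sample and $(X_0,S_0)$, the variance of $f^*(X_0)$ is $W_0^2(1-\bar v(X_0)^2)$. So every estimator has risk at least

$$\mathbb E\big[\omega(X_0,S_0)W_0^2\,(1-\bar v(X_0)^2)\big]. \tag{B.3}$$

*Part (a).* The sample is independent of $J$. Hence $\bar v=0$, and (B.3) equals $V$.

*Part (b).* On each region, $\mathbb E[\omega W_0^2\mid X_0]$ is constant and $\bar v^2$ has average $\sum_jp_j^2$. So (B.3) equals $V(1-\mathbb E\sum_jp_j^2)$.

Let $\mathbb E_0$ denote expectation when the labels are independent fair coins. Let $\Lambda_j$ be the likelihood ratio of the sample under $J=j$ relative to this law. Then

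$$\mathbb E_0\Lambda_j^2=(1+4\,\mathbb E_P\mu^2)^n\le\sqrt M.$$

We have $p_j=\Lambda_j/\sum_k\Lambda_k$, and the sample has density $M^{-1}\sum_k\Lambda_k$ relative to the fair-coin law. Therefore

$$\mathbb E\sum_jp_j^2=\frac1M\,\mathbb E_0\frac{\sum_j\Lambda_j^2}{\sum_j\Lambda_j}\le\frac1M\,\mathbb E_0\Big(\sum_j\Lambda_j^2\Big)^{1/2}\le\frac{(M\sqrt M)^{1/2}}M=M^{-1/4}.\qquad∎$$

### B.4 Proof of Lemma A.5

Define

$$v=(|\bar g-g|-2r)_+,\qquad b=\operatorname{sign}(\bar g-g)\Big(f^*-\frac{g+\bar g}2\Big),$$

so that $\kappa=\mathbb E_P[vb]$. Wherever $v>0$,

$$b\ge\frac{|\bar g-g|}2-\zeta\ge\frac v2,\qquad|g-f^*|=r+\frac v2+b.$$

In particular $vb\ge v^2/2\ge0$ everywhere, so $\kappa\ge0$ and $\mathbb E_Pv^2\le2\kappa$.

Consider a point where $d=|g-f^*|>3r$. The triangle inequality gives $v\ge d-3r>0$. Then $d=r+v/2+b\le d/3+2b$, so $d\le3b$. It follows that

$$d^2-9r^2=(d-3r)(d+3r)\le2vd\le6vb.$$

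Integrating proves the first claim.

The statistic $T_r(g,\bar g)$ is an average of $n$ independent copies of a variable $Z$ with $|Z|\le1$, $\mathbb EZ=\kappa$ and $\mathbb EZ^2\le\mathbb E_Pv^2\le2\kappa$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$\mathbb E\,e^{-Z/4}\le1-\frac\kappa4+\frac\kappa8\le e^{-\kappa/8}.$$

Markov's inequality now gives

$$\Pr\big(T_r(g,\bar g)<\kappa/2-\rho\big)\le e^{-n\rho/4}=\frac\delta{M(n+1)}.\qquad∎$$
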